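\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ci}{C_{\mathrm{iid}}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Best I.I.D. Rate for an Optical Channel with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finite memory Gaussian noise model of an optical fiber, the noise variance grows with the cube of the power in a window of $2N+1$ symbols. We find the best rate of i.i.d. inputs up to an additive error $N^{-2/3+o(1)}$, uniformly in the power $P$ and the fiber parameters. It is the larger of the nonlinear Shannon limit and a term that grows as $(\log\log P)/(N+1)$. For fixed power and fiber parameters we also find the exact $1/N$ term, and show that a Gaussian input attains it. Finally, for every $N\geq1$, the capacity strictly exceeds the best i.i.d. rate at every power, and their ratio tends to $N+1$ at high power.
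\end{abstract}

\section{Introduction}
Achievable rates for optical fibers are usually computed with independent and identically distributed (i.i.d.) symbols. When the Kerr nonlinearity is treated as Gaussian noise (GN), the rate of a Gaussian input peaks at a finite power \cite{splett,mitra}. This peak is called the nonlinear Shannon limit. It is the rate of one particular scheme, and it is not clear which other schemes it limits \cite{scope}.

Agrell, Alvarado, Durisi and Karlsson \cite{agrell} introduced the finite memory GN model, in which the noise depends on the transmitted symbols and not on their distribution. They obtained numerical lower bounds on its capacity using block inputs. Shenoy and Sharma \cite{ss} derived a better lower bound, in closed form, from i.i.d. Gaussian inputs. For other fiber models, the effect of dependence between symbols was studied in \cite{select,megn}. A related channel, whose noise variance is linear in the past input powers, was analyzed in \cite{heat}. Double logarithmic growth of capacity is known for noncoherent fading channels \cite{lm,multipath}. The structure of optimal inputs has been studied for memoryless channels since \cite{smith}, including the nondispersive fiber \cite{fahs}.

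The authors of \cite{ss} also searched over Gaussian mixtures and ran a simulation algorithm based on \cite{arnold}. They found little improvement, and suggested that the Gaussian bound is tight. They left open what non-Gaussian or correlated inputs can gain, and pointed to the need for an upper bound. The difficulty is that a power constraint allows very heavy tails. The power in a window then need not concentrate, however long the memory is, and the noise level itself carries information.

In this paper, we bound the rates of all i.i.d. inputs, assuming only the power constraint. For long memory, the bound of \cite{ss} is asymptotically tight among these inputs until the power is doubly exponential in the memory, and we identify the rate that takes over from there. For fixed power and fiber parameters, non-Gaussian i.i.d. inputs gain only $o(1/N)$ over the true Gaussian rate. On the other hand, leaving the i.i.d. class strictly increases the rate for every memory $N\geq1$, by a factor that tends to $N+1$ at high power.

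Section \ref{prem} describes the channel. The three theorems are stated in Section \ref{res} and proved in Sections \ref{pf1}, \ref{pf2} and \ref{pf3}. Section \ref{numer} evaluates them for the link studied in \cite{agrell,ss}, and Section \ref{concl} contains closing remarks.

\section{Preliminaries}\label{prem}
\subsection{Notations}
Logarithms are natural. Sequences are written in boldface, with $\bY^n=(Y_1,\dots,Y_n)$. We write $H$, $h$, $I$ and $D$ for entropy, differential entropy, mutual information and relative entropy, and $\E[V;A]$ for $\E[V1_A]$. The circularly symmetric complex Gaussian law of variance $p$ is $\CN(0,p)$, and $\sinc x=\sin(\pi x)/(\pi x)$. The letters $K$ and $c$ denote positive constants that may change from line to line.

\subsection{Channel Model}
Let $N\geq1$ and $\sigma_A^2,\eta,P>0$. Put $L=2N+1$ and $\rho=1/(N+1)=2/(L+1)$. The channel of \cite{agrell,ss} is
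\begin{equation}
Y_i=X_i+Z_i\sqrt{v(S_i)},\qquad v(s)=\sigma_A^2+\eta s^3,\qquad S_i=\frac1L\sum_{k=i-N}^{i+N}E_k,
\end{equation}
where $X_k\in\mathbb{C}$ has energy $E_k=|X_k|^2$, and the $Z_i$ are i.i.d. $\CN(0,1)$ and independent of the input. We call $[i-N,i+N]$ the window of $Y_i$. The capacity is
\begin{equation}
C(P)=\lim_{n\to\infty}\frac1n\sup I(\bX;\bY^n),
\end{equation}
where the $n+2N$ inputs that affect $\bY^n$ have average expected energy at most $P$. Blocks of $n+2N$ inputs, with their $n$ central outputs, form a memoryless channel. The usual coding theorem and Fano's inequality therefore show that the limit exists and is the capacity under a power constraint on each codeword. The function $C$ is concave and nondecreasing.

For an i.i.d. input with marginal law $\mu$, the sequence $I(\bX;\bY^n)$ is subadditive. We define
\begin{equation}
I(\mu)=\lim_{n\to\infty}\frac{h(\bY^n)}{n}-\E\log(\pi e\,v(S_0))=\inf_n\frac{I(\bX;\bY^n)}{n},\qquad
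\Ci(P)=\sup_{\mu:\ \E|X_0|^2\leq P}I(\mu).
\label{rate}
\end{equation}

\subsection{The Gaussian Bound}
Let
\begin{equation}
g(s)=\log\Big(1+\frac{s}{v(s)}\Big),\qquad P^*=\Big(\frac{\sigma_A^2}{2\eta}\Big)^{1/3},\qquad G(P)=g(\min\{P,P^*\}).
\end{equation}
The function $s/v(s)$ is increasing and concave on $[0,P^*]$ and decreasing afterwards. Hence $G$ is concave and nondecreasing, and $G\geq g$. We refer to $G$ as the nonlinear Shannon limit. Theorem 1 of \cite{ss}, which is proved with i.i.d. Gaussian inputs, gives
\begin{equation}
\Ci(P)\geq R_N(P):=\max_{0\leq s\leq P}\log\Big(1+\frac{s}{\sigma_A^2+c_N\eta s^3}\Big),\qquad c_N=\frac{(L+1)(L+2)}{L^2}.
\label{ssb}
\end{equation}
Here $c_Ns^3$ is the value of $\E S_0^3$ for the input $\CN(0,s)$. Taking $s=c_N^{-1/3}\min\{P,P^*\}$ shows that
\begin{equation}
G(P)-1/L\leq R_N(P)\leq G(P).
\label{RG}
\end{equation}

\subsection{Information in a Single Output}
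Let $P_0=\max\{(\sigma_A^2/\eta)^{1/3},\eta^{-1/2}\}$. Above this power, the nonlinear noise exceeds both the amplifier noise and the signal. The first part of the next lemma follows the argument used for fading channels in \cite{lm}.

\begin{lem}\label{single}
For any input, the following hold.
\begin{enumerate}
\item $I(\bX;Y_i)\leq K+\log\log(e+\E S_i)$, where $K$ depends only on $N$, $\sigma_A^2$ and $\eta$.
\item Let $M_i$ be the largest energy in the window of $Y_i$, and let $\hat U_i=\frac13\log(|Y_i|^2/\eta)$. If $M_i\geq P_0$, then $\E[\,|\hat U_i-\log M_i|\mid\bX]\leq K\log L$, where $K$ is absolute.
\end{enumerate}
\end{lem}
\begin{proof}
For $x\in\mathbb{C}$ we have $\Pr(|x+Z_i|^2\leq t)\leq t$. With Jensen's inequality this gives
\begin{equation}
\E\big|\log|x+Z_i|^2\big|\leq1+\log(2+|x|^2).
\label{logz}
\end{equation}
We apply this with $x=X_i/\sqrt{v(S_i)}$, so that $|Y_i|^2=v(S_i)|x+Z_i|^2$.

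For the first part, $|x|^2\leq LS_i/v(S_i)\leq K$. Thus $V=\log|Y_i|^2$ satisfies $\E V\leq\E\log v(S_i)+K$ and $\E|V|\leq K\log(e+\E S_i)$. Polar coordinates give $h(Y_i)\leq\log\pi+h(V)+\E V$, and $h(V)\leq\log(2e\E|V|)$. Subtracting $\E\log(\pi e\,v(S_i))$ proves the claim.

For the second part, $M_i\geq P_0$ implies $\eta M_i^3/L^3\leq v(S_i)\leq2\eta M_i^3$ and $E_i\leq\eta M_i^3$. Hence $|x|^2\leq L^3$, and (\ref{logz}) applies.
\end{proof}

\section{The Best I.I.D. Rate}\label{res}
Put $b(P)=\log\log(e+P/P_0)$. Our main theorem is the following.

\begin{theo}\label{th1}
There is an absolute constant $K$ such that, for all $N\geq1$ and all $\sigma_A^2,\eta,P>0$,
\begin{equation}
\left|\Ci(P)-\max\Big\{G(P),\frac{b(P)}{N+1}\Big\}\right|\leq K\Big(\frac{\log L}{L}\Big)^{2/3}.
\label{main}
\end{equation}
The exponent $2/3$ is optimal: for every large $N$ there are parameters for which the left side is at least $cL^{-2/3}$, with $c>0$ absolute.
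\end{theo}

By (\ref{RG}), we may replace $G$ by $R_N$ in (\ref{main}). Suppose the fiber is fixed and the power $P_N\geq P^*$ varies with $N$. Then $\Ci(P_N)-R_N(P_N)\to0$ if and only if $\limsup b(P_N)/(N+1)\leq G(P^*)$.

\subsection{Non-Gaussian Inputs}
For fixed parameters, the error in (\ref{main}) is of order at most $1/N$, and we can compute its coefficient. Let
\begin{equation}
p=\min\{P,P^*\},\qquad r=\frac{p}{p+v(p)},\qquad a=\frac{3\eta p^3}{v(p)},
\end{equation}
and define
\begin{equation}
f(\phi)=1-r^2+\big(r+(1-r)a\sinc\phi\big)^2,\qquad
\Delta=\frac12\int_{\mathbb{R}}\big(f(\phi)-1-\log f(\phi)\big)\,d\phi.
\end{equation}

\begin{theo}\label{th2}
Fix $\sigma_A^2,\eta,P>0$. As $N\to\infty$, both $\Ci(P)$ and $I(\CN(0,p))$ equal
\begin{equation}
G(P)-\frac{\kappa}{L}+o\Big(\frac1L\Big),\qquad \kappa=ar-\frac{a^2}{2}+\Delta.
\end{equation}
Moreover, $\kappa<ar$.
\end{theo}

Differentiating (\ref{ssb}) with respect to $c_N$ gives $R_N(P)=G(P)-ar/L+o(1/L)$. So the closed form can be improved at order $1/N$. Among i.i.d. inputs, however, all of this improvement is already obtained by the Gaussian input with an optimal receiver.

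\subsection{Inputs That Are Not I.I.D.}
\begin{theo}\label{th3}
Fix $N\geq1$ and $\sigma_A^2,\eta>0$. Then $\Ci(P)<C(P)$ for every $P>0$, and
\begin{equation}
\lim_{P\to\infty}\frac{C(P)}{\Ci(P)}=N+1.
\label{ratio}
\end{equation}
\end{theo}

In particular, i.i.d. Gaussian mixtures stay a positive distance below capacity, however many components they have.

\section{Proof of Theorem \ref{th1}}\label{pf1}
All constants in this section are absolute. For the upper bound, we give the receiver a quantized noise level and bound the entropy of this side information. Exchangeability takes the place of the law of large numbers. Let
\begin{equation}
\ell(s)=\log\frac{v(s)}{\sigma_A^2},\qquad \ell_i=\ell(S_i),\qquad \mathcal{J}=\{S_1>2S_0\}\cup\{S_0>2S_1\}.
\end{equation}

\begin{lem}\label{exch}
For any i.i.d. input of finite power,
\begin{enumerate}
\item $\E[E_0\mid S_0]=S_0$;
\item $\E[\psi(S_1);\mathcal{J}]\leq\rho\,\E\psi(S_1)$ for every nondecreasing $\psi\geq0$;
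\item $\E[\,|\ell_1-\ell_0|;\mathcal{J}^c]\leq9/L$.
\end{enumerate}
\end{lem}
\begin{proof}
The first part holds by symmetry.

On $\mathcal{J}$, either the leaving energy $E_{-N}$ or the entering energy $E_{N+1}$ is the strict maximum of $E_{-N},\dots,E_{N+1}$. Condition on the unordered list of these $L+1$ energies. We may assume that it has a strict maximum. Let $\psi_*$ be the value of $\psi(S_1)$ when the maximum leaves, and let $\bar\psi\geq\psi_*$ be its average over the other $L$ choices of the leaving energy. The conditional mean of $\psi(S_1)1_{\mathcal{J}}$ is at most $(\psi_*+\bar\psi)/(L+1)$. That of $\psi(S_1)$ is $(\psi_*+L\bar\psi)/(L+1)\geq(\psi_*+\bar\psi)/2$. This proves the second part.

If $S_0<S_1\leq2S_0$, then
\[
\ell_1-\ell_0\leq3\log\frac{S_1}{S_0}\leq(6\log2)\frac{S_1-S_0}{S_1}\leq(6\log2)\frac{E_{N+1}}{LS_1}.
\]
By symmetry, $\E[E_{N+1}/(LS_1);S_1>0]\leq1/L$. Downward steps are treated in the same way, and $12\log2<9$.
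\end{proof}

\subsection{Upper bound}
Fix $\mu$ of power at most $P$ and $\delta\in(0,1]$. Let $T_i=\lfloor\ell_i/\delta+\omega\rfloor$. The average of $|T_1-T_0|$ over $\omega\in[0,1)$ is $|\ell_1-\ell_0|/\delta$. By Lemma \ref{exch} we can fix $\omega$ so that
\begin{equation}
\E[\,|T_1-T_0|;\mathcal{J}^c]\leq\theta:=\frac{9}{L\delta}.
\end{equation}
Since $h(\bY^n)\leq H(\mathbf{T}^n)+\sum_ih(Y_i|T_i)$, we have
\begin{equation}
I(\mu)\leq H(T_1|T_0)+h(Y_0|T_0)-\E\log(\pi e\,v(S_0)).
\label{split}
\end{equation}

Put $\bar S=\E[S_0|T_0]$ and $\bar v=\E[v(S_0)|T_0]$. As $T_0$ is a function of $S_0$, Lemma \ref{exch} gives $\E[|Y_0|^2\mid T_0]=\bar S+\bar v$. Convexity gives $\bar v\geq v(\bar S)$. Given $T_0$, the variable $\log v(S_0)$ lies in an interval of length $\delta$, so Hoeffding's lemma \cite{hoeffding} gives $\log\bar v\leq\E[\log v(S_0)|T_0]+\delta^2/8$. The Gaussian entropy bound now yields
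\begin{equation}
h(Y_0|T_0)-\E\log(\pi e\,v(S_0))\leq\E g(\bar S)+\delta^2/8.
\label{coh}
\end{equation}

For the remaining term in (\ref{split}), write
\begin{equation}
H(T_1|T_0)\leq H(1_{\mathcal{J}})+H\big((T_1-T_0)1_{\mathcal{J}^c}\big)+\Pr(\mathcal{J})H(T_1|\mathcal{J}).
\label{side}
\end{equation}
The first term is at most $\rho\log(e/\rho)$, because $\Pr(\mathcal{J})\leq\rho\leq1/2$. The second is at most $\theta\log(2e(1+1/\theta))$, by the geometric entropy bound for the absolute value and one bit for the sign of a nonzero value. By Lemma \ref{exch}, the third is at most $\rho\,\E[-\log Q(T_1)]$ for every nonincreasing probability mass function $Q$ on $\{0,1,\dots\}$.

For $t\geq1$, the mass function $Q_t(k)=t/((t+k)(t+k+1))$ satisfies $1/Q_t(T_1)\leq9t(1+\ell_1/(t\delta))^2$. Let $B=1+\E\ell_0$ and choose $Q=\frac12(Q_{1/\delta}+Q_{B/\delta})$. Then
\[
-\log Q(T_1)\leq\log(18/\delta)+2\ell_1/B+\min\{2\log(1+\ell_1),\log B\}.
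\]
Combining this with (\ref{split})--(\ref{side}) gives
\begin{equation}
I(\mu)\leq\E\Big[g(\bar S)+\rho\min\{2\log(1+\ell_0),\log B\}\Big]+\varepsilon(\delta),
\label{key}
\end{equation}
where
\begin{equation}
\varepsilon(\delta)=\frac{\delta^2}{8}+\theta\log\Big(2e\Big(1+\frac1\theta\Big)\Big)+\rho\log\frac{18e^3}{\rho\delta}.
\end{equation}
For $\delta=(\log L/L)^{1/3}$ we have $\varepsilon(\delta)\leq K(\log L/L)^{2/3}$. It remains to bound the expectation in (\ref{key}).

Suppose $P\leq P^*$. Since $\ell(s)\leq3\log(1+s/P^*)$, we have $B\leq1+3\log2$. Also $\E g(\bar S)\leq G(P)$ by concavity of $G$. Hence, for every $\delta\in(0,1]$,
\begin{equation}
\Ci(P)\leq G(P)+\rho\log(1+3\log2)+\varepsilon(\delta),
\label{explicit}
\end{equation}
which suffices.

Suppose $P>P^*$, so that $G:=G(P)=\log(1+\gamma)$ with $\gamma=P^*/v(P^*)$. Let $\Gamma=(\eta\sigma_A^4)^{-1/3}=3\cdot2^{-2/3}\gamma$. We have $s/v(s)\leq\Gamma e^{-2\ell(s)/3}$. Also $\ell(\bar S)\geq\ell_0-1$, because $\bar S$ and $S_0$ lie in the same quantization cell. Therefore
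\[
g(\bar S)\leq\log(1+y),\qquad y:=4\gamma e^{-2\ell_0/3}.
\]
If $y\leq1/L$, the integrand in (\ref{key}) is at most $1/L+\rho\log B$. If $y>1/L$, then
\[
g(\bar S)\leq\log((L+1)y)\leq G+\log(4L+4)-2\ell_0/3.
\]
With $d=G-g(\bar S)\geq0$, this gives $1+\ell_0\leq(1+\frac32\log(4L+4))(1+d)$. Since $2\rho\log(1+d)\leq d$, the integrand is then at most $G+K\rho\log L$.

Finally, $v(s)\leq v(P_0)(1+s/P_0)^3$ and $\ell(P_0)=\log(1+\max\{1,\Gamma^{3/2}\})\leq K(1+G)$. Thus $B\leq K(1+G)+3e^{b(P)}$, and $\rho\log B\leq\max\{G,\rho b(P)\}+K\rho$. This proves the upper bound in (\ref{main}).

\subsection{Lower bound}\label{low}
By (\ref{ssb}) and (\ref{RG}), we only need $\Ci(P)\geq\rho(b(P)-K\log L)$. We may assume $W:=\log(P/P_0)\geq1$, since otherwise $b(P)$ is bounded. As in \cite{lm}, take $X_k=e^{U_k/2}$ with $U_k$ i.i.d. uniform on $[\log P_0,\log P]$.

Let $J_i$ be the position of the largest energy in the window of $Y_i$. It is nondecreasing in $i$. It changes exactly when the largest of $L+1$ consecutive energies is the first or the last, which has probability $\rho$. (The same count appears in document fingerprinting \cite{winnow}.) Hence the set $\{J_1,\dots,J_n\}$ has expected size $1+(n-1)\rho$, and $H(\mathbf{J}^n)\leq\log L+Kn\rho\log L$.

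Let $p_U$ be the density of $\mathbf{U}=(U_{1-N},\dots,U_{n+N})$. For any conditional density $R$, the backward auxiliary channel bound \cite{arnold} states that
\begin{equation}
I(\mathbf{U};\bY^n,\mathbf{J}^n)\geq\E\log\frac{R(\mathbf{U}|\bY^n,\mathbf{J}^n)}{p_U(\mathbf{U})}.
\label{back}
\end{equation}
We choose a product density. If $k=J_i$ for some $i$, we take the first such $i$ and give $U_k$ the density $\frac12e^{-|u-\hat U_i|}$. The other coordinates keep their uniform density. Given $\bX$, each selected coordinate contributes at least $\log W-K\log L$ to (\ref{back}), by Lemma \ref{single}. Subtracting $H(\mathbf{J}^n)$ gives $I(\mu)\geq\rho(\log W-K\log L)$. Since $\log W\geq b(P)-K$, this proves (\ref{main}).

\subsection{Optimality of the exponent}
Take $P=1$ and $\sigma_A^2=\eta=L$. The maximum in (\ref{main}) is then $O(1/L)$. Let $m=\lceil L^{2/3}\rceil$, with $L$ so large that $m\leq N$. Let $X_k=\sqrt m$ with probability $1/m$, and $X_k=0$ otherwise.

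For $1\leq j\leq m$, let $\Pi_j$ be the number of nonzero symbols among $X_1,\dots,X_j$. Then $S_{j-N}=A_j+m\Pi_j/L$, where $A_j=L^{-1}\sum_{k=j-2N}^0E_k$. The statistic
\[
\xi=\frac{1}{\sqrt m}\sum_{j=1}^m\Big(\frac{|Y_{j-N}-X_{j-N}|^2}{v(A_j)}-1\Big)
\]
depends only on the outputs and on inputs with index at most $0$. The chain rule over independent input blocks of length $m$ therefore gives $mI(\mu)\geq I(\Pi_m;\xi)$.

The $A_j$ are monotone in $j$, so Chebyshev's inequality gives $\max_j|A_j-1|\to0$ in probability. Also $v'(1)/v(1)=3/2$ and $m^{3/2}/L\to1$. Hence $(\Pi_m,\xi)$ converges in law to
\[
\Big(\Pi(1),\ Z+\frac32\int_0^1\Pi(t)\,dt\Big),
\]
where $\Pi$ is a unit rate Poisson process and $Z$ is an independent standard real Gaussian. These two variables are dependent. Lower semicontinuity of mutual information gives $\liminf mI(\mu)>0$, which completes the proof of Theorem \ref{th1}.

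\section{Proof of Theorem \ref{th2}}\label{pf2}
Constants may now depend on $\sigma_A^2$, $\eta$ and $P$, but not on $L$ or $\mu$. We write $G=G(P)$.

Suppose that $\{\xi_i\}$ is a stationary sequence in $\mathbb{R}^d$ for each $L$. We say that it has \emph{limit spectrum} $F$ if $t\mapsto L^{-1/2}\sum_{1\leq i\leq tL}\xi_i$ converges, in finite dimensional distributions, to the integral of a centered stationary Gaussian noise with spectral density matrix $F(\phi)$. For positive definite matrices, let
\[
\Phi(F,F_0)=\tfrac12\big[\tr(F_0^{-1}F)-d-\log\det(F_0^{-1}F)\big].
\]
This is nonnegative, and it vanishes only if $F=F_0$.

\begin{lem}\label{spec}
For each $L$, consider two stationary laws whose relative entropies $D_n$ on $n$ symbols are superadditive, and let $\mathcal{D}=\lim D_n/n$. Let $\xi_i$ be a function of the $i$th symbol, with limit spectrum $F$ under the first law and $F_0$ under the second. Assume that $F$ and $F_0$ are continuous, bounded and uniformly positive definite. Then
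\[
\liminf_{L\to\infty}L\mathcal{D}\geq\int_{\mathbb{R}}\Phi(F(\phi),F_0(\phi))\,d\phi.
\]
\end{lem}
\begin{proof}
Fix $k$, and sum $\xi_i$ over consecutive cells of length $L/k$. Under the first law, the normalized sums converge to a stationary Gaussian sequence with spectral density
\[
F^{(k)}(x)=\sum_{j\in\mathbb{Z}}F(k(x+j))\sinc^2(x+j),\qquad|x|\leq1/2.
\]
The same holds with $F_0^{(k)}$ under the second law. The relative entropy rate of these Gaussian sequences is $\int_{-1/2}^{1/2}\Phi(F^{(k)},F_0^{(k)})\,dx$ \cite{pinsker}. Apply $\mathcal{D}\geq D_n/n$, data processing and lower semicontinuity to a fixed number of cells, and then let this number grow. We obtain
\[
\liminf_{L\to\infty}L\mathcal{D}\geq\int_{-k/2}^{k/2}\Phi\big(F^{(k)}(\phi/k),F_0^{(k)}(\phi/k)\big)\,d\phi.
\]
Since $\sum_j\sinc^2(x+j)=1$, we have $F^{(k)}(\phi/k)\to F(\phi)$ as $k\to\infty$, and likewise for $F_0$. Fatou's lemma finishes the proof.
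\end{proof}

For $x,z\in\mathbb{C}$, put $\xi(x,z)=(|x|^2-1,\sqrt2\,\mathrm{Re}(\bar xz),|z|^2-1)$. Let $\mathbf{e}_1,\mathbf{e}_2,\mathbf{e}_3$ be the unit vectors of $\mathbb{R}^3$.

\begin{lem}\label{clt}
For each $L$, take an i.i.d. input of power $m$. Assume that its marginal converges weakly to $\CN(0,p)$, and that $\E|X_0|^8$ and each moment of $S_0$ are bounded in $L$. Let $\hat X_i=X_i/\sqrt m$ and $\hat Z_i=(Y_i-X_i)/\sqrt{v(m)}$. Then $\xi(\hat X_i,\hat Z_i)$ has limit spectrum $MM^T$, where $M=I_3+(a\sinc\phi)\,\mathbf{e}_3\mathbf{e}_1^T$. Also, $|Y_i|^2/(m+v(m))-1$ has limit spectrum $f$.
\end{lem}
\begin{proof}
We have $m\to p$ and $\E(S_0-m)^4=O(L^{-2})$. Given $\bX$, the differences $\xi(\hat X_i,\hat Z_i)-\xi(\hat X_i,Z_i)$ are independent, and their conditional variances have mean $o(1)$. In the normalized sums we may therefore replace them by their conditional means $(v(S_i)/v(m)-1)\mathbf{e}_3$. Up to a remainder with $L^1$ norm $O(1/L)$, these equal
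\[
\frac{mv'(m)}{v(m)}\cdot\frac1L\sum_{|k-i|\leq N}(|\hat X_k|^2-1)\,\mathbf{e}_3.
\]
The first factor tends to $a$, and the moving average has limiting transfer function $\sinc\phi$. The vectors $\xi(\hat X_i,Z_i)$ are i.i.d. and centered, with bounded fourth moments and covariance tending to $I_3$. Lyapunov's central limit theorem gives the first claim.

The second statistic is the inner product of $\xi(\hat X_i,\hat Z_i)$ with a deterministic vector that tends to $\mathbf{x}=(r,\sqrt{2r(1-r)},1-r)^T$. Since $\mathbf{x}^TMM^T\mathbf{x}=f$, the second claim follows.
\end{proof}

\subsection{The Gaussian input}
Let $\mu=\CN(0,p)$, and define
\[
\hat Y_i=\frac{Y_i}{\sqrt{p+v(p)}}=\sqrt r\,\hat X_i+\sqrt{1-r}\,\hat Z_i,\qquad
V_i=\frac{X_i-rY_i}{\sqrt{r\,v(p)}}=\sqrt{1-r}\,\hat X_i-\sqrt r\,\hat Z_i.
\]
We compare the law of $\{(\hat Y_i,V_i)\}$ with the law in which $\mathbf{V}$ is replaced by an independent i.i.d. $\CN(0,1)$ sequence. The relative entropy on $n$ symbols is $n(\log\pi+\E|V_0|^2)-h(\mathbf{V}^n|\bY^n)$, which is superadditive. Call its rate $\mathcal{D}'$. From $I(\bX;\bY^n)\geq h(\bX^n)-h(\bX^n|\bY^n)$ and $\E S_0^3=c_Np^3$, we get
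\begin{equation}
I(\mu)\geq G+1-\E|V_0|^2+\mathcal{D}'=G-\frac{ar}{L}+\mathcal{D}'+O(L^{-2}).
\label{gl}
\end{equation}

The vector $\xi(x,z)$ lists the entries of the real part of $(x,z)^T(\bar x,\bar z)-I_2$ in orthonormal coordinates. Hence $\xi(\hat Y_i,V_i)$ is a fixed orthogonal transform of $\xi(\hat X_i,\hat Z_i)$. By Lemma \ref{clt}, its limit spectrum $F$ satisfies
\[
\det F=1,\qquad\tr F=3+a^2\sinc^2\phi,\qquad F_{11}=f.
\]
Under the comparison law, the same central limit argument gives $F_0=\diag(f,1,1)$. Indeed, given the channel input and output, the last two coordinates are centered, uncorrelated and independent over time. Therefore
\[
\Phi(F,F_0)=\tfrac12\big[a^2\sinc^2\phi-(f-1-\log f)\big].
\]
The integral of this function is $a^2/2-\Delta$. It is positive, because $\det F\neq\det F_0$ wherever $f\neq1$. Thus $\kappa<ar$. Lemma \ref{spec} and (\ref{gl}) give $I(\CN(0,p))\geq G-\kappa/L-o(1/L)$.

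\subsection{Arbitrary i.i.d. inputs}
For each large $L$, choose $\mu$ of power at most $P$ with $I(\mu)\geq\Ci(P)-L^{-2}\geq G-2/L$. We will show that large symbols are too rare to matter, and that the other symbols satisfy Lemma \ref{clt}.

Let $\tau=L^{1/4}$. Call $X_k$ \emph{large} if $E_k>\tau$, and let $q\leq P/\tau$ be the probability of this event. We generate the input as follows. First draw an i.i.d. sequence $\{X'_k\}$ from $\mu$ conditioned on not being large. Then, independently, overwrite each symbol with probability $q$ by a large one. Let $T_k$ be the nearest Gaussian integer to $X_k$ if $X_k$ is large, and $T_k=0$ otherwise. Thus $\mathbf{T}$ is independent of $\bX'$. Put
\[
m=\E|X_0'|^2\leq P,\qquad m_8=\E|X_0'|^8,\qquad A_i=\frac1L\sum_{|k-i|\leq N}|X_k'|^2,\qquad B_i=\frac1L\sum_{|k-i|\leq N}|T_k|^2,
\]
and $\beta=\E\min\{B_0,1\}$. Each moment of $A_0$ is bounded, since $|X_k'|^2\leq L$ and $m\leq P$.

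Let $\Theta\leq B_0$ be $\tau/(2L)$ times the number of large symbols in the window of $Y_0$. Then $\E\Theta=q\tau/2\leq P/2$ and $\E\Theta^2\leq K\E\Theta$. By the Cauchy--Schwarz inequality, $(\E\Theta)^2\leq\beta\,\E[\Theta\max\{\Theta,1\}]\leq K\beta\,\E\Theta$. Hence
\begin{equation}
q\leq K\beta/\tau.
\label{qb}
\end{equation}
Given that $X_0$ is large, the lattice variable $T_0$ has second moment at most $2P/q$. Treating $q\geq L^{-2}$ and $q<L^{-2}$ separately, we get
\begin{equation}
H(T_0)\leq Kq\log(e/q)=o(\beta)+o(1/L).
\label{HT}
\end{equation}

Let $w_i=m+v(m+B_i)$ and $\tilde Y_i=(Y_i-T_i)/\sqrt{w_i}$. The relative entropy of $\tilde{\bY}^n$ with respect to i.i.d. $\CN(0,1)$ variables is superadditive. Call its rate $\mathcal{D}$. Giving $\mathbf{T}$ to the receiver yields
\begin{equation}
I(\mu)\leq H(T_0)+\E\Big[\log w_0-1+\frac{|X_0-T_0|^2}{w_0}+\Psi(S_0)\Big]-\mathcal{D},\qquad
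\Psi(s)=\frac{v(s)}{w_0}-\log v(s).
\label{gen}
\end{equation}
By independence, $\E[|X_0-T_0|^2/w_0]\leq\E[m/w_0]+Kq$. Both $S_0$ and $A_0+B_0$ lie in $[B_0/2,A_0+2B_0]$, where $|\Psi'|\leq K(1+A_0)^2/(1+B_0)$. Moreover,
\[
|S_0-A_0-B_0|\leq K\tau^{-1/2}B_0+\frac1L\sum_{|k|\leq N}|X_k'|^21_{\{X_k\text{ large}\}}.
\]
So replacing $\Psi(S_0)$ by $\Psi(A_0+B_0)$ costs at most $K\tau^{-1/2}\beta+Kq=o(\beta)$.

Now expand $\Psi$ about $m+B_0$. The linear term has mean zero, while $\Psi''(m+B_0)$ and $\Psi'''$ are bounded. Also $\E|A_0-m|^3\leq K(1+m_8)L^{-3/2}$. With (\ref{HT}) and (\ref{gen}), this gives
\begin{equation}
\begin{split}
I(\mu)\leq{}&\E\log\Big(1+\frac{m}{v(m+B_0)}\Big)+\frac{\mathrm{Var}(|X_0'|^2)}{2L}\,\E\Psi''(m+B_0)-\mathcal{D}\\
&+K(1+m_8)L^{-3/2}+o(\beta)+o(1/L).
\end{split}
\label{tay}
\end{equation}

Next we control $m_8$. Let $\psi(x)=\frac12\tau^{-3}\min\{x,\tau\}^4\leq x/2$. For $Z\sim\CN(0,1)$, the bound $e^\psi-1\leq\psi e^\psi$ gives $\log\E e^{\psi(|Z|^2)}\leq K\tau^{-3}$. The variational formula for relative entropy then gives $\E\psi(|\tilde Y_0|^2)\leq\mathcal{D}+K\tau^{-3}$. Given $X_0'$, with probability at least $c$ the symbol $X_0$ is not large, $B_0\leq K$, and $\mathrm{Re}(\bar X_0Z_0)\geq0$. On this event $|\tilde Y_0|^2\geq c|X_0'|^2$. Therefore
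\begin{equation}
m_8\leq K+KL^{3/4}\mathcal{D}.
\label{m8}
\end{equation}

By (\ref{m8}), the second and fourth terms in (\ref{tay}) total at most $K/L+o(1)\mathcal{D}$. It follows that $g(m)\geq G-o(1)$, so $m\to p$. The first term in (\ref{tay}) is then at most $G-c\beta$. Since $I(\mu)\geq G-2/L$, we conclude from (\ref{qb}), (\ref{tay}) and (\ref{m8}) that
\[
\beta=O(1/L),\qquad\mathcal{D}=O(1/L),\qquad q=o(1/L),\qquad m_8=O(1).
\]
In particular, $\tilde Y_0$ converges in law to $\CN(0,1)$, and $S_0\to p$ in probability. Hence $X_0'+\sqrt{v(p)}Z_0$ converges in law to $\CN(0,p+v(p))$. Dividing characteristic functions shows that $X_0'$ converges in law to $\CN(0,p)$. Thus $\mathrm{Var}(|X_0'|^2)\to p^2$ and
\[
p^2\,\E\Psi''(m+B_0)\to2a(1-r)-(2a-a^2)=a^2-2ar.
\]
With probability tending to one, a stretch of $O(L)$ symbols contains no large symbol. So $|\tilde Y_i|^2-1$ has limit spectrum $f$, by Lemma \ref{clt} applied to $\bX'$. Lemma \ref{spec} with $F_0=1$ gives $\liminf L\mathcal{D}\geq\Delta$. Substituting in (\ref{tay}) gives $I(\mu)\leq G-\kappa/L+o(1/L)$, which proves Theorem \ref{th2}.

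\section{Proof of Theorem \ref{th3}}\label{pf3}
\subsection{High power}
Lemma \ref{single} and Jensen's inequality give $C(P)\leq\log\log P+O(1)$. For a lower bound we use the staircase input of \cite{multipath}. Divide $[\log P_0,\log P]$ into $m$ equal intervals, in increasing order. In each period, send $2N$ zeros and then $m$ independent symbols, the $k$th having its log-energy uniform on the $k$th interval. Every nonzero symbol is the largest in the window that ends at it. The argument of Section \ref{low}, with no side information, gives
\[
C(P)\geq\frac{m}{m+2N}\Big(\log\frac{\log(P/P_0)}{m}-K\log L\Big).
\]
As $m$ is arbitrary, $C(P)\sim\log\log P$. Theorem \ref{th1} gives $\Ci(P)\sim\rho\log\log P$, and (\ref{ratio}) follows.

\subsection{Conditions for optimality}
The supremum in (\ref{rate}) is attained (see the Appendix). So it suffices to derive a contradiction from $I(\mu)=C(P)$, where $\mu$ has power at most $P$. Constants may now depend on all parameters and on $\mu$.

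Since $C$ is concave and unbounded, it has a supporting line at $P$ with slope $\lambda>0$. Hence no input with i.i.d. periods has a larger value of $(\text{rate})-\lambda(\text{power})$ than $\mu$. The next lemma takes the place of the Kuhn--Tucker conditions used for memoryless channels in \cite{smith}.

\begin{lem}\label{kkt}
Under this assumption, the following hold.
\begin{enumerate}
\item Let $t\geq2$, and let $\nu$ be a law on $\{x:t\leq|x|^2\leq t+1\}$. Let $Q$ be the law of $(Y_{-N},\dots,Y_N)$, and let $Q_\nu$ be its law when $X_0$ alone is drawn from $\nu$. Then $D(Q_\nu\|Q)\leq\lambda t+K\log t$.
\item Fix a finite interval $\mathcal{B}$. Let $A$ be an event determined by $\bX_{\mathcal{B}}$, with probability $\alpha\in(0,1/2]$, and let $\mathcal{E}=\E[\sum_{k\in\mathcal{B}}E_k\mid A]$. Then
\begin{equation}
\lambda\mathcal{E}\leq\alpha^{-1}I(1_A;\bY\mid\bX_{\mathcal{B}^c})+K\log(e+\mathcal{E}).
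\label{remove}
\end{equation}
\end{enumerate}
The constants do not depend on $t$, $\nu$ or $A$.
\end{lem}
\begin{proof}
Translate $\mathcal{B}$ by multiples of $|\mathcal{B}|+L$, and give the translates i.i.d. Bernoulli($\alpha$) labels $U_j$. On a translate with label $u$, draw the input from a law $\nu_u$ with mean total energy $\mathcal{E}_u$. Elsewhere use i.i.d. symbols with law $\mu$. Let $\mathcal{I}(\alpha)$ be the information per period.

We have $I(\bX;\bY^n)=I(\mathbf{U};\bY^n)+I(\bX;\bY^n|\mathbf{U})$. Given the labels, delete every output whose window meets a translate with label $1$. The remaining outputs and their inputs have the same joint law as when all labels are $0$. The outputs are independent given $\bX$, so deleting $Y_i$ lowers the information by at most $I(\bX;Y_i)$, under either law. Lemma \ref{single} therefore gives
\begin{equation}
|\mathcal{I}(\alpha)-\mathcal{I}(0)-\iota|\leq K\alpha\log(e+\mathcal{E}_0+\mathcal{E}_1),
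\label{pert}
\end{equation}
where $\iota$ is a limit point of $I(\mathbf{U};\bY^n)$ per period.

For the first part, take $\mathcal{B}=\{0\}$, $\nu_0=\mu$ and $\nu_1=\nu$. Optimality gives $\mathcal{I}(\alpha)-\mathcal{I}(0)\leq\lambda\alpha(t+1)$. Independence of the labels gives $\iota\geq\alpha D(Q_\nu\|(1-\alpha)Q+\alpha Q_\nu)$. Divide (\ref{pert}) by $\alpha$, let $\alpha\to0$, and use lower semicontinuity.

For the second part, let $\nu_1$ and $\nu_0$ be the laws of $\bX_{\mathcal{B}}$ given $A$ and $A^c$. Now $\mathcal{I}(\alpha)$ belongs to the i.i.d. input, so $\mathcal{I}(\alpha)-\mathcal{I}(0)\geq\lambda\alpha(\mathcal{E}-\mathcal{E}_0)$, with $\mathcal{E}_0\leq2|\mathcal{B}|P$. The chain rule and independence give $\iota\leq I(1_A;\bY|\bX_{\mathcal{B}^c})$. Then (\ref{pert}) implies (\ref{remove}).
\end{proof}

Apply (\ref{remove}) to $A=\{E_0\geq t\}$, and bound the mutual information by $\alpha\log(e/\alpha)$. This gives $\Pr(E_0\geq t)\leq Ke^{-\lambda t/2}$. Hence all moments of $\mu$ are finite.

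\subsection{Two large symbols}
We will show that two large symbols at distance $L$ cost twice as much as one, but convey less than twice the information. For a finitely supported sequence $\bu\geq0$, define
\begin{equation}
\Lambda(\bu)=-\log\E\exp\Big(-\sum_i\frac{u_i}{v(S_i)}\Big),
\end{equation}
with the expectation under the i.i.d. input. This function is nondecreasing and concave, and $\Lambda(0)=0$. By Harris' inequality \cite{harris}, increasing functions of independent variables are positively correlated. Applied to the energies, this gives
\begin{equation}
\Lambda(\bu+\bu')\leq\Lambda(\bu)+\Lambda(\bu').
\label{sub}
\end{equation}
Let $\Lambda_1(s)$ be the value of $\Lambda$ when one entry equals $s$ and the rest vanish. Let $\Lambda_2(s)$ be its value when two adjacent entries equal $s$. We will use H\"older's inequality in the form
\begin{equation}
\E[\chi^{1+\epsilon}/V]\geq(\E\chi)^{1+\epsilon}(\E V^{1/\epsilon})^{-\epsilon},\qquad\chi,V>0.
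\label{holder}
\end{equation}

\begin{lem}\label{adj}
For all $s\geq0$, we have $\Lambda_2(s)\leq\frac75\Lambda_1(2s)+K$.
\end{lem}
\begin{proof}
Let $\chi=e^{-2s/v(S_0)}$, $\bar F(x)=\Pr(E_0\geq x)$ and $V=\prod_{|k|\leq N}\bar F(E_k)^{-1/L}$. If $E_{N+1}\geq E_{-N}$, then $S_1\geq S_0$. By symmetry and the inequality of arithmetic and geometric means,
\[
e^{-\Lambda_2(s)}\geq\E[\chi\bar F(E_{-N})]\geq\E[\chi/V]\geq\E[\chi^{7/5}/V].
\]
We have $\Pr(\bar F(E_0)\leq x)\leq x$ and $5/(2L)<1$, so $\E V^{5/2}<\infty$. Now apply (\ref{holder}) with $\epsilon=2/5$.
\end{proof}

From now on, let $\bu$ have entries $|Y_i|^2$ on $[-N,N]$, and let $\bu'$ have entries $|Y_i|^2$ on $[N+1,3N+1]$, with zeros elsewhere. Let $\mathcal{W}=[-N,3N+1]$. Since $E_i\leq Kv(S_i)$, for each $\epsilon\in(0,1)$ we have
\begin{equation}
\big||y-X_i|^2-|y|^2\big|\leq\epsilon|y|^2+K_\epsilon v(S_i),\qquad y\in\mathbb{C}.
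\label{cent}
\end{equation}

Consider first one large symbol, with $X_0\sim\nu$ as in Lemma \ref{kkt}. By (\ref{cent}) and Jensen's inequality, the density of $Q$ is at most $K_\epsilon e^{-(1-\epsilon)\Lambda(\bu)}$. The differential entropy of $Q_\nu$ is at most $K\log t$. Lemma \ref{kkt} thus gives, uniformly in $\nu$,
\begin{equation}
\E_\nu\Lambda(\bu)\leq\lambda t+o(t).
\label{one}
\end{equation}
As $t\to\infty$, $|Y_0|^2/t^3$ converges in law to an exponential variable of mean $\eta/L^3$. Hence (\ref{one}) implies
\begin{equation}
\Lambda_1(s)\leq Ks^{1/3}\quad\text{for all large }s.
\label{growth}
\end{equation}
If $\mu$ had bounded support, $\Lambda_1$ would grow linearly. So there are arbitrarily large $t$ with $\Pr(t\leq E_0\leq t+1)>0$. We let $t\to\infty$ along such values.

Now take $A=\{E_0,E_L\in[t,t+1]\}$ and $\mathcal{B}=[-2N,L+2N]$. Let $\mathcal{O}$ index the outputs whose windows meet $\mathcal{B}$, and let $p(\cdot|\bX_{\mathcal{B}^c})$ be their conditional density under the i.i.d. input. All output densities are bounded, and the event $A^c$ contributes at most $-(1-\alpha)\log(1-\alpha)\leq\alpha$ to the mutual information. Therefore
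\begin{equation}
\alpha^{-1}I(1_A;\bY|\bX_{\mathcal{B}^c})\leq K+\E[-\log p(\bY_{\mathcal{O}}|\bX_{\mathcal{B}^c})\mid A].
\label{mi}
\end{equation}
The windows of the outputs in $\mathcal{W}$ lie in $\mathcal{B}$. Use (\ref{cent}), and then (\ref{holder}) conditionally on $\bX_{\mathcal{B}^c}$, with $V=\prod_{i\in\mathcal{O}}v(S_i)$ and $\chi=\exp(-\sum_{i\in\mathcal{W}}|y_i|^2/v(S_i))$. This gives
\[
-\log p(\bY_{\mathcal{O}}|\bX_{\mathcal{B}^c})\leq(1+\epsilon)\Lambda(\bu+\bu')+\frac{2}{\sigma_A^2}\sum_{i\in\mathcal{O}\setminus\mathcal{W}}|Y_i|^2+\epsilon\log\E[V^{1/\epsilon}|\bX_{\mathcal{B}^c}]+K_\epsilon.
\]
The two middle terms are independent of $A$. They have finite means, since all moments of $\mu$ are finite. Hence (\ref{remove}) and (\ref{mi}) give
\begin{equation}
\E[\Lambda(\bu+\bu')\mid A]\geq2\lambda t-o(t).
\label{two}
\end{equation}
The vector $\bu$ does not depend on $X_L$, and $\bu'$ does not depend on $X_0$. So (\ref{one}) applies to each of them given $A$. By (\ref{sub}) and (\ref{two}),
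\begin{equation}
\Xi:=\Lambda(\bu)+\Lambda(\bu')-\Lambda(\bu+\bu')\geq0,\qquad\E[\Xi\mid A]=o(t).
\label{defect}
\end{equation}

We now contradict (\ref{defect}). Subadditivity and concavity give $\Lambda(\bu+\bu')\leq\Lambda_1(t^3)\sum_{i\in\mathcal{W}}(1+|Y_i|^2/t^3)$. So (\ref{two}) implies $\Lambda_1(t^3)\geq ct$. Since $4/3>2^{1/3}$, the bound (\ref{growth}) shows that for some integer $0\leq k\leq k_0$, with $k_0$ independent of $t$, the number $s=2^kt^3$ satisfies $\Lambda_1(2s)\leq\frac43\Lambda_1(s)$. Lemma \ref{adj} then gives
\[
2\Lambda_1(s)-\Lambda_2(s)\geq\tfrac{2}{15}\Lambda_1(s)-K\geq ct.
\]
Consider the event that $|Y_N|^2,|Y_{N+1}|^2\in[s,s+\epsilon t^3]$ and $|Y_i|^2\leq\epsilon t^3$ for all other $i\in\mathcal{W}$. On this event, (\ref{sub}) and (\ref{growth}) give
\[
\Xi\geq2\Lambda_1(s)-\Lambda_2(s)-2L\Lambda_1(\epsilon t^3)\geq(c-K\epsilon^{1/3})t.
\]
Fix $\epsilon$ so that the right side is at least $ct/2$. Given $A$, the variables $|Y_i|^2/t^3$, $i\in\mathcal{W}$, converge in law to independent exponentials of mean $\eta/L^3$. As $k\leq k_0$, the conditional probability of the event stays bounded away from zero. This contradicts (\ref{defect}) and proves Theorem \ref{th3}.

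\section{Numerical Results}\label{numer}
We evaluate our formulas for the link of \cite{agrell,ss}, where $\eta=7244\ \mathrm{W}^{-2}$ and $\sigma_A^2=4.1\times10^{-6}$ W. Here $P^*\approx0.657$ mW, the peak signal to noise ratio is $\gamma\approx106.75$, and $G(P^*)\approx6.75$ bits per symbol.

For fixed $P\geq P^*$ we have $a=1$, $r\approx0.9907$ and $\Delta<10^{-4}$. In bits, with rounded coefficients, Theorem \ref{th2} gives
\[
\Ci(P)=G(P^*)-\frac{0.708}{2N+1}+o\Big(\frac1N\Big),\qquad R_N(P)=G(P^*)-\frac{1.429}{2N+1}+o\Big(\frac1N\Big).
\]
For long memory, the best i.i.d. rate thus lies about halfway between the bound of \cite{ss} and the nonlinear Shannon limit.

The two terms in (\ref{main}) cross at $\log(e+P/P_0)=(1+\gamma)^{N+1}$, with $P_0\approx11.7$ mW. This is far beyond any physical power, which is consistent with the numerical findings of \cite{ss}. The explicit bound (\ref{explicit}) is useful only for long memory. For $N=1000$ and $\delta=1/2$, it shows that no i.i.d. input of power $P\leq P^*$ exceeds $G(P)$ by more than $0.15$ bit, for any values of $\sigma_A^2$ and $\eta$.

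\section{Conclusion}\label{concl}
We have determined the best i.i.d. rate of the finite memory GN channel up to an error that vanishes, uniformly in the other parameters, as the memory grows. For fixed power and fiber parameters, the Gaussian input is optimal among i.i.d. inputs up to $o(1/N)$. Yet for every $N\geq1$ and every power, the capacity is strictly larger than the best i.i.d. rate. Our proof of this strict inequality gives no estimate of the gap. Such an estimate, and a sharp upper bound for short memory, would be useful. We also do not know whether the logarithm in (\ref{main}) can be removed.

\appendix[Existence of a best i.i.d. input]
The set of laws with power at most $P$ is weakly compact. By (\ref{rate}), it suffices to show that $I(\bX;\bY^n)$ is upper semicontinuous on this set for each $n$. Let $R$ be the law on $\mathbb{C}$ with density $\pi^{-1}(1+|y|^2)^{-2}$. Then
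\[
I(\bX;\bY^n)=n\,\E\,D(P_{Y_0|\bX}\|R)-D(P_{\bY^n}\|R^n).
\]
The integrand in the first term is a continuous function of $(X_{-N},\dots,X_N)$ with logarithmic growth. The power constraint makes it uniformly integrable, so this term is continuous in $\mu$. The law $P_{\bY^n}$ is weakly continuous in $\mu$, and relative entropy is lower semicontinuous. Hence the difference is upper semicontinuous, and the supremum in (\ref{rate}) is attained.

\begin{thebibliography}{99}
\bibitem{splett} A. Splett, C. Kurtzke, and K. Petermann, ``Ultimate transmission capacity of amplified optical fiber communication systems taking into account fiber nonlinearities,'' in \emph{Proc. Eur. Conf. Opt. Commun.}, 1993.
\bibitem{mitra} P. P. Mitra and J. B. Stark, ``Nonlinear limits to the information capacity of optical fibre communications,'' \emph{Nature}, vol. 411, pp. 1027--1030, 2001.
\bibitem{scope} M. Secondini and E. Forestieri, ``Scope and limitations of the nonlinear Shannon limit,'' \emph{J. Lightw. Technol.}, vol. 35, no. 4, 2017.
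\bibitem{agrell} E. Agrell, A. Alvarado, G. Durisi, and M. Karlsson, ``Capacity of a nonlinear optical channel with finite memory,'' \emph{J. Lightw. Technol.}, vol. 32, no. 16, pp. 2862--2876, 2014.
\bibitem{ss} K. G. Shenoy and V. Sharma, ``An achievable rate for an optical channel with finite memory,'' arXiv:1704.06124, 2017.
\bibitem{select} M. Secondini, S. Civelli, E. Forestieri, and L. Z. Khan, ``New lower bounds on the capacity of optical fiber channels via optimized shaping and detection,'' arXiv:2112.03796, 2021.
\bibitem{megn} K. Wu \emph{et al.}, ``The memory-enhanced Gaussian noise (MEGN) model for fiber-optic channels,'' arXiv:2604.11601, 2026.
\bibitem{heat} T. Koch, A. Lapidoth, and P. P. Sotiriadis, ``Channels that heat up,'' arXiv:0805.4583, 2008.
\bibitem{lm} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 10, pp. 2426--2467, 2003.
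\bibitem{multipath} T. Koch and A. Lapidoth, ``On multipath fading channels at high SNR,'' arXiv:0901.0521, 2009.
\bibitem{smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol. 18, pp. 203--219, 1971.
\bibitem{fahs} J. Fahs, A. Tchamkerten, and M. I. Yousefi, ``Capacity-achieving input distribution in per-sample zero-dispersion model of optical fiber,'' arXiv:1704.04904, 2017.
\bibitem{arnold} D. M. Arnold, H.-A. Loeliger, P. O. Vontobel, A. Kav\v{c}i\'c, and W. Zeng, ``Simulation-based computation of information rates for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 8, pp. 3498--3508, 2006.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\bibitem{winnow} S. Schleimer, D. S. Wilkerson, and A. Aiken, ``Winnowing: Local algorithms for document fingerprinting,'' in \emph{Proc. ACM SIGMOD}, 2003, pp. 76--85.
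\bibitem{pinsker} M. S. Pinsker, \emph{Information and Information Stability of Random Variables and Processes}. San Francisco: Holden-Day, 1964.
\bibitem{harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, pp. 13--20, 1960.
\end{thebibliography}

\end{document}
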